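# Sharp Error Estimates for the Laplace Approximation of the Expected Information Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the error of the Laplace formula for the expected information gain, which Long, Motamed and Tempone use to design seismic experiments. We consider a stably invertible nonlinear model with $d$ parameters and $N\ge d$ measurements in Gaussian noise. For every prior of finite variance and entropy, the error is comparable, up to $O(d^2/N)$, to the entropy that the prior gains under Gaussian smoothing of variance $1/N$. Hence the rate $N^{-1}$ holds if and only if the prior has finite Fisher information. In that case we identify the leading term of the error for a $C^2$ model. For smooth priors we obtain single-loop corrections of every order $L$, with the optimal remainder $d^{L+2}/N^{L+1}$. For uniform priors the error has exact order $N^{-1/2}$, and an explicit boundary integral restores the rate $N^{-1}$. The bounds hold at finite $N$ and are uniform in the design.

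**Keywords:** Bayesian experimental design, information gain, Laplace approximation, Fisher information, Stein's method

## 1. Introduction

A Bayesian experiment is commonly rated by its expected information gain $I$, the mutual information between the parameters and the data. Direct evaluation of $I$ requires nested sampling, which is too costly when every sample involves a wave equation. Laplace's method replaces the inner integral by a log-determinant and leaves a single average over the prior, which we call $\hat I$.

Building on [2], Long, Motamed and Tempone [1] applied this method to non-repeatable experiments with $N$ measurements. Their Theorem 4 states that $I=\hat I+O(N^{-1})$. Their Theorem 3 states an error $O(N^{-2})$ for a formula evaluated at the posterior mode. The derivations expand the log-prior in a Taylor series, take expectations of bounds that hold only in probability, and keep the number $d$ of parameters fixed.

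Several rigorous results are related to these statements. The convergence $I-\hat I\to0$ in regular models is classical [3]. Finite-sample bounds on $I$ follow from Cramér–Rao and logarithmic Sobolev inequalities [4, 5], but they involve averaged information matrices and need not become tight for a nonlinear model. The Laplace approximation of a single posterior is analyzed in [6, 7, 8]. The strongest expansion we know is due to Katsevich and Katsevich [9]. They expand the logarithm of one Laplace integral, with smooth phase and smooth log-amplitude, to order $N^{-L}$. The remainder is $d^{L+2}/N^{L+1}$, with additional logarithms when $d\le\log N$. Butler and Levit [10] computed the second-order Bayes risk for a fixed smooth closed manifold and a smooth positive prior. Boundary layers of Gaussian-smoothed measures are studied in [11], and their entropy is related to perimeter in [12].

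Our main contribution is a two-sided estimate of $I-\hat I$ that needs no regularity of the prior, so that the posterior need not be close to a Gaussian. It shows which priors admit which rate. We complement it by corrected formulas in three cases: priors of finite Fisher information, smooth priors, and uniform priors. It follows that the rate $N^{-1}$ fails for uniform priors, which are the ones used in the experiments of [1]. We also show that the mode-based formula of [1] can have an error of exact order $N^{-1}$, and we give a formula that does achieve $N^{-2}$.

Section 2 fixes the model and the notation. Section 3 states and proves the error estimates. Section 4 gives examples that show their sharpness, and Section 5 concludes. Two Gaussian estimates are proved in the appendices.

## 2. Experimental Design for Nonlinear Inversion

### 2.1. Bayesian inference with Gaussian noise

As in [1], receiver $r$ records $y_{r,m}=g_r(t_m,\theta)+\epsilon_{r,m}$ at time $t_m$. There are $N=N_RN_t$ measurements, and the errors are independent $\mathcal N(0,C_\epsilon)$ vectors. Collect the normalized outputs in
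$$G(\theta)=N^{-1/2}\big(C_\epsilon^{-1/2}g_r(t_m,\theta)\big)_{r,m}\in\mathbb R^n .$$
The data are then equivalent to
$$Y=G(\theta)+\sqrt\tau\,Z,\qquad Z\sim\mathcal N(0,\mathrm{Id}_n),\qquad \tau=1/N. \tag{1}$$
We work with (1) for any real $N\ge d$. The map $G$ may change with $N$ and with the design, and no constant below depends on $n$.

The prior has a density $p$ on $\mathbb R^d$ that vanishes outside an open convex set $\Theta$. We write $h=\log p$ and assume throughout that $\mathbb E|\theta|^2$ and $\mathbb E|h(\theta)|$ are finite.

### 2.2. Expected information gain

Let $I$ be the mutual information of $\theta$ and $Y$. Put $F=\nabla G^\top\nabla G$, so that $H_1=NF$ is the Gauss–Newton Hessian of [1]. The Laplace formula is
$$\hat I=\mathbb E\Big[\tfrac12\log\det H_1(\theta)-\tfrac d2\log(2\pi e)-h(\theta)\Big]. \tag{2}$$

We measure the roughness of the prior by
$$D_p(\tau)=\operatorname{Ent}(\theta+\sqrt\tau z)-\operatorname{Ent}(\theta),$$
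where $\operatorname{Ent}$ is differential entropy and $z\sim\mathcal N(0,\mathrm{Id}_d)$ is independent of $\theta$. The Fisher information is $J(p)=\int|\nabla p|^2/p$ if $p\in W^{1,1}(\mathbb R^d)$, and $J(p)=\infty$ otherwise. In particular, it is infinite for a uniform prior. By de Bruijn's identity [17, 18], $D_p$ is nonnegative, nondecreasing and concave, and
$$D_p(0+)=0,\qquad \lim_{\tau\downarrow0}D_p(\tau)/\tau=J(p)/2\in(0,\infty]. \tag{3}$$

### 2.3. Geometry of the model

Let $A=F^{-1}\nabla G^\top$, $P=\nabla G\,A$ and $P^\perp=\mathrm{Id}-P$. The second fundamental form of the model is $\mathrm{II}[u,v]=P^\perp\nabla^2G[u,v]$. We set $|\mathrm{II}|^2=\sum_{i,j}|\mathrm{II}[e_i,e_j]|^2$, where the basis $(e_i)$ is orthonormal for $F$. If $J(p)<\infty$, we also set
$$\chi=p^{-1}\operatorname{div}(pA)=A^\top\nabla h+\operatorname{div}A\in\mathbb R^n,\qquad J_G=\mathbb E|\chi|^2 .$$
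The divergence is taken column by column.

## 3. Accuracy of the Fast Estimator

Derivatives are measured in the operator norm of multilinear maps. Fix $K\ge1$. We use the following assumptions.

* *Assumption A1.* $|G(x)-G(y)|\ge|x-y|/K$ for all $x,y\in\Theta$.
* *Assumption A2($k$).* $G\in C^k(\Theta)$, and $\|\nabla^jG\|\le K$ for $1\le j\le k$.
* *Assumption A3($k$).* $J(p)<\infty$ and $h\in C^k(\Theta)$. Moreover, $\|\nabla^jh\|\le d\,\omega$ for $1\le j\le k$, where $\omega$ is a convex function on $\Theta$ with finite prior moments of all orders.

Assumption A1 is a global form of the Jacobian condition in [1], imposed on the whole record. Some global condition is necessary. For $G(\theta)=(\cos\theta,\sin\theta)$, the uniform priors on $(0,2\pi)$ and $(0,4\pi)$ give the same $I$, while their values of $\hat I$ differ by $\log2$. If $\Theta$ is bounded and $G$ is an injective $C^k$ immersion near $\overline\Theta$, then A1 and A2($k$) hold for some $K$.

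Assumption A3 is needed only in Theorem 3. It holds, uniformly in $d$, for Gaussian priors with covariance at least $\mathrm{Id}/d$.

### 3.1. Main results

Throughout, $N\ge d$, and $C$ depends only on $K$ unless stated otherwise.

**Theorem 1** (Arbitrary priors). *Under A1 and A2(3),*
$$\frac{D_p(1/N)}{4K^2}-C\frac{d^2}{N}\ \le\ I-\hat I\ \le\ 4K^2D_p(1/N)+C\frac{d^2}{N}. \tag{4}$$
*Under A1 and A2(2), the same bounds hold with $d^{3/2}N^{-1/2}$ in place of $d^2/N$.*

**Theorem 2** (Finite Fisher information). *Assume A1, A2(2) and $J(p)<\infty$. Then*
$$|I-\hat I|\le C\,\frac{J(p)+d^2}{N},\qquad I-\hat I\le\frac d2\log\Big(1+\frac{J_G}{dN}\Big). \tag{5}$$
*For fixed $G$ and $p$,*
$$\lim_{N\to\infty}N(I-\hat I)=a_1:=\tfrac12J_G-\tfrac34\,\mathbb E|\mathrm{II}|^2. \tag{6}$$

**Theorem 3** (Corrections of every order). *Let $L\ge1$, and assume A1, A2($2L+3$) and A3($2L+2$). Then*
$$\Big|I-\hat I-\sum_{j=1}^L\frac{a_j}{N^j}\Big|\le C\,\frac{d^{L+2}}{N^{L+1}},\qquad |a_j|\le Cd^{j+1}. \tag{7}$$
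*Here $a_1$ is given by (6). Each $a_j$ is the prior mean of a polynomial in $F^{-1}$ and the derivatives of $G$ and $h$, given by (18)–(19). The constant depends only on $K$, $L$ and finitely many moments of $\omega$.*

**Theorem 4** (Uniform priors). *Let $p$ be uniform on a bounded box $\Theta$ with outer normal $\nu$. Under A1 and A2(3),*
$$\Big|I-\hat I-\frac{\kappa}{|\Theta|}\int_{\partial\Theta}\sqrt{\nu^\top H_1^{-1}\nu}\ \mathrm dS\Big|\le\frac{C(K,\Theta)}{N}. \tag{8}$$
*Here $\kappa=-\int_{\mathbb R}\Phi\log\Phi\approx0.903$, and $\Phi$ is the standard normal distribution function.*

**Remark 1.** Fix the prior and take any sequence of experiments that satisfy A1 and A2(3) with a common $K$. By (3) and (4), the error always tends to zero, and it is $O(N^{-1})$ if and only if $J(p)<\infty$. If $J(p)=\infty$, then $\hat I$ eventually underestimates $I$ by an amount of exact order $D_p(1/N)$.

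**Remark 2.** The combination in (6) is the one that appears in the Bayes risk expansion of [10]. What is new in Theorem 2 is the finite-sample bound and the validity of the limit for $C^2$ models and all priors of finite Fisher information. The scaling in (7) is the one found in [9] for a single integral. Theorem 3 establishes it, by a different method, for the average over all parameters and data, on the whole range $N\ge d$ and without logarithms.

### 3.2. Proof of the main results

Put $\delta=\sqrt{\tau d}\le1$. We write $X=O_*(a)$ if $\|X\|_{L^q}\le C_qa$ for every finite $q$. These bounds are preserved by conditional expectation, and they multiply by Hölder's inequality.

Let $\theta'$ be a posterior draw, conditionally independent of $\theta$ given $Y$, and let $\Delta=\theta'-\theta$. The pairs $(\theta,Y)$ and $(\theta',Y)$ have the same law. For $X=X(\theta,Y)$, write
$$X'=X(\theta',Y),\qquad \bar X=\mathbb E[X\mid Y]=\mathbb E[X'\mid\theta,Y],$$
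$$\mathcal V(X)=\mathbb E|X-\bar X|^2=\tfrac12\mathbb E|X'-X|^2 .$$
We also use the difference quotient
$$\Gamma_\sigma(w)=\frac{G(\theta+\sigma w)-G(\theta)}{\sigma}=\int_0^1\nabla G(\theta+s\sigma w)\,w\,\mathrm ds .$$

Let $\Psi$ be a function on $\Theta$ whose values are multilinear maps from copies of $\mathbb R^d$ to $\mathbb R^n$, so that $Z\cdot\Psi$ is a scalar multilinear form. Appendix B proves that
$$\Delta=O_*(\delta),\qquad \sqrt\tau\,Z\cdot\Psi(\theta)=O_*(\delta)\quad\text{if }\|\Psi\|\le C, \tag{9}$$
and that, if $j\ge1$ and $\|\nabla^j\Psi\|\le C$,
$$\sqrt\tau\,Z\cdot\Big(\Psi(\theta')-\sum_{i<j}\tfrac1{i!}\nabla^i\Psi(\theta)[\Delta,\dots,\Delta]\Big)=O_*(\delta^{j+1}). \tag{10}$$
The constants do not depend on the prior. Note that A1 gives $F\succeq K^{-2}\mathrm{Id}$. Under A2($k$), the derivatives of $A$ up to order $k-1$ are therefore bounded by $C$.

Finally, we use the I-MMSE formula [13, 14]. Let $X_1,X_2$ have finite second moments, and let $Z_1,Z_2$ be independent standard Gaussian vectors, independent of $(X_1,X_2)$. The mutual information between $(X_1,X_2)$ and $(\sqrt aX_1+Z_1,\sqrt bX_2+Z_2)$ is continuous on $a,b\ge0$. It is differentiable for $a,b>0$, with gradient $\frac12(\mathcal V(X_1),\mathcal V(X_2))$, where $\mathcal V$ refers to this observation.

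**Proof of Theorem 1.** Assume A2($k$) with $k\in\{2,3\}$.

*Step 1: posterior variances under an arbitrary prior.* Let $V=A(Y-G)=\sqrt\tau AZ$ be the Gauss–Newton step from $\theta$. Let $\phi$ be a vector-valued $C^k$ map on $\Theta$ whose derivatives of orders $1,\dots,k$ are bounded by $C$. We claim that
$$\mathcal V(\phi)=\tau\,\mathbb E\operatorname{tr}(F^{-1}\nabla\phi^\top\nabla\phi)-\mathbb E|\nabla\phi(\theta)\bar V|^2+O\big(\delta^2\|\bar V\|_{L^2}+\delta^{k+1}\big). \tag{11}$$
To prove this, we construct $U=O_*(\delta)$ such that $\phi+U$ is almost a function of the data:
$$\phi'+U'=\phi+U+O_*(\delta^k). \tag{12}$$
We start from the identity
$$V'=V+\sqrt\tau(A'-A)Z+A'(G-G').$$
For $k=2$, expand $G$ about $\theta'$ and use (9) and (10). This gives $V'=V-\Delta+O_*(\delta^2)$, so (12) holds with $U=\nabla\phi\,V$.

For $k=3$, define $Mu=\nabla A[u](Y-G)$ and $S[u,v]=A\nabla^2G[u,v]$. By (9), $M=O_*(\delta)$. Differentiating $A\nabla G=\mathrm{Id}$ gives $\nabla A[u]\nabla G\,v=-S[u,v]$. Expanding one order further, we obtain
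$$V'=V-\Delta+M\Delta+\tfrac12S[\Delta,\Delta]+O_*(\delta^3),\qquad M'=M+S[\,\cdot\,,\Delta]+O_*(\delta^2).$$
Set $W=V+MV+\frac12S[V,V]$. Up to $O_*(\delta^3)$,
$$W'=V-\Delta+MV+\tfrac12S[\Delta,\Delta]+S[V-\Delta,\Delta]+\tfrac12S[V-\Delta,V-\Delta]=W-\Delta .$$
Thus $\theta'+W'=\theta+W+O_*(\delta^3)$.

Take $U=\nabla\phi\,W+\frac12\nabla^2\phi[W,W]$. Then $\phi+U$ is the quadratic Taylor polynomial of $\phi$ about $\theta$, evaluated at $\theta+W$. At any $x\in\mathbb R^d$, the quadratic Taylor polynomials about $\theta$ and $\theta'$ differ by at most $C|\Delta|(|\Delta|+|x-\theta|)^2$. This proves (12).

In both cases, (12) yields
$$\mathcal V(\phi)=\mathcal V(U)+O(\delta^{k+1})=\mathbb E|U|^2-\mathbb E|\bar U|^2+O(\delta^{k+1}).$$
We have $U=\nabla\phi\,V+U_2+O_*(\delta^3)$, where $U_2=O_*(\delta^2)$ is even in $Z$ for fixed $\theta$. Since $V$ is odd in $Z$,
$$\mathbb E|U|^2=\mathbb E|\nabla\phi\,V|^2+O(\delta^4)=\tau\,\mathbb E\operatorname{tr}(F^{-1}\nabla\phi^\top\nabla\phi)+O(\delta^4).$$
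Also $U'=\nabla\phi(\theta)V'+O_*(\delta^2)$. Conditioning on $(\theta,Y)$ gives $\bar U=\nabla\phi(\theta)\bar V+O_*(\delta^2)$, and (11) follows.

*Step 2: interpolation to a linear model.* We join $G$ to a linear map inside a larger output space. This is a standard device in Gaussian comparison; see [15] for a use with entropy. For $\lambda\in\{1/(2K),2K\}$ and $0\le s\le1$, let
$$G_s(\theta)=\big(\sqrt s\,G(\theta),\ \sqrt{1-s}\,\lambda\theta\big).$$
These models satisfy A1 and A2($k$) with constant $2K$. Their Gram matrices are $F_s=\lambda^2\mathrm{Id}+sB$, where $B=F-\lambda^2\mathrm{Id}$.

Let $R_s$ be the value of $I-\hat I$ for $G_s$. Then $R_1$ is the error we want, and direct computation gives $R_0=D_p(\tau/\lambda^2)$. By the I-MMSE formula and (2),
$$\frac{\mathrm dR_s}{\mathrm ds}=\frac{\mathcal V(G)-\lambda^2\mathcal V(\theta)}{2\tau}-\frac12\mathbb E\operatorname{tr}(F_s^{-1}B),$$
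where $\mathcal V$ now refers to the model $G_s$. Apply (11) in that model to $\phi=G$ and to $\phi(\theta)=\lambda\theta$. The trace terms cancel, leaving
$$2\tau\frac{\mathrm dR_s}{\mathrm ds}=-\mathbb E\big[\bar V^\top B(\theta)\bar V\big]+O\big(\delta^2\|\bar V\|_{L^2}+\delta^{k+1}\big).$$

If $\lambda=1/(2K)$, then $B\succeq\frac{3}{4K^2}\mathrm{Id}$. The quadratic term absorbs the term linear in $\|\bar V\|_{L^2}$ at a cost $C\delta^4$. Hence $R_1\le R_0+C\delta^{k+1}/\tau$. If $\lambda=2K$, then $B\preceq-3K^2\mathrm{Id}$, and in the same way $R_1\ge R_0-C\delta^{k+1}/\tau$.

By concavity, $D_p(4K^2\tau)\le4K^2D_p(\tau)$ and $D_p(\tau/(4K^2))\ge D_p(\tau)/(4K^2)$. Since $\delta^{k+1}/\tau=d(d/N)^{(k-1)/2}$, the theorem follows. $\square$

**Proof of Theorem 2.** Keep $G$ fixed, and write $R(\tau)=I-\hat I$. Theorem 1 with $k=2$, together with (3), gives the first statement below. The I-MMSE formula gives the second:
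$$R(0+)=0,\qquad \frac{\mathrm dR}{\mathrm d\tau}=\frac{\tau d-\mathcal V(G)}{2\tau^2}. \tag{13}$$

*Step 1: an exact identity.* Let $\pi_Y\propto p\,e^{-|Y-G|^2/(2\tau)}$ be the posterior density, and put
$$\Xi=\pi_Y^{-1}\operatorname{div}(\pi_YA)=\chi+P(Y-G)/\tau .$$
Integration by parts gives $\bar\Xi=0$ and $\mathbb E[G\cdot\Xi\mid Y]=-d$. No boundary terms arise. Indeed, $p\in W^{1,1}(\mathbb R^d)$ vanishes outside $\Theta$, and the functions multiplying $p$ are bounded and Lipschitz on $\Theta$, because by A1 the likelihood has Gaussian decay. They therefore extend to bounded Lipschitz functions on $\mathbb R^d$.

Since $Z$ is independent of $\theta$, we have $\mathbb E|\Xi|^2=J_G+d/\tau$. The Cauchy–Schwarz inequality gives the van Trees type bound $\mathcal V(G)\ge d^2/(J_G+d/\tau)$. Inserting this in (13) and integrating proves the second inequality in (5).

The same identities give $\mathcal V(G+\tau\Xi)=\mathcal V(G)-\tau d+\tau^2J_G$. With $Q=P^\perp(Y-G)$, we have $G+\tau\Xi=Y+\tau\chi-Q$. Therefore
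$$2\frac{\mathrm dR}{\mathrm d\tau}=J_G-\mathcal V(\chi-Q/\tau). \tag{14}$$
Next,
$$Q'-Q=(P^\perp)'(G-G')-\sqrt\tau(P'-P)Z=O_*(\delta^2). \tag{15}$$
For the first term, expand $G$ about $\theta'$. For the second, write $P'-P=\nabla G'(A'-A)+(\nabla G'-\nabla G)A$ and use (9) and (10).

Hence $\mathcal V(Q/\tau)\le Cd^2$. Also $|\operatorname{div}A|\le Cd$, so $\mathcal V(\chi)\le J_G\le C(J(p)+d^2)$. Integrating (14) proves the first inequality in (5).

*Step 2: the limit.* Let $\tau\to0$. Approximating $\chi$ in $L^2(p)$ by Lipschitz functions and using (9), we get $\mathcal V(\chi)\to0$. Since $\sqrt{\mathcal V}$ is a seminorm, it remains to show that $\mathcal V(Q/\tau)\to\frac32\mathbb E|\mathrm{II}|^2$.

Given $(\theta,Z)$, the variable $v=\Delta/\sqrt\tau$ has density proportional to
$$p(\theta+\sqrt\tau v)\exp\big(-\tfrac12|Z-\Gamma_{\sqrt\tau}(v)|^2\big).$$
Almost surely $\theta$ is a Lebesgue point of $p$ with $p(\theta)>0$. There this function converges in $L^1$ on every ball to $p(\theta)\exp(-\frac12|Z-\nabla G\,v|^2)$. By (9), $v$ is tight. So $(\theta,Z,v)$ converges in total variation to the law under which $v=z_1+z_2$, where $z_1=AZ$ and $z_2\sim\mathcal N(0,F^{-1})$ is independent of $Z$ given $\theta$.

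By (15) and Taylor's formula, $(Q'-Q)/\tau$ converges in law to $\frac12\mathrm{II}[v,v]-\nabla P[v]Z$. Differentiating the projection gives
$$\nabla P[v]Z=\mathrm{II}[v,AZ]+\sum_i\big(Z\cdot\mathrm{II}[v,e_i]\big)\nabla G\,e_i .$$
The limit therefore equals
$$\tfrac12\big(\mathrm{II}[z_2,z_2]-\mathrm{II}[z_1,z_1]\big)-\sum_i\big(P^\perp Z\cdot\mathrm{II}[z_1+z_2,e_i]\big)\nabla G\,e_i .$$
The two terms are orthogonal. Given $\theta$, the vectors $z_1$, $z_2$ and $P^\perp Z$ are independent, and the mean squares of the two terms are $|\mathrm{II}|^2$ and $2|\mathrm{II}|^2$. The bound (15) gives uniform integrability. Thus $\mathcal V(Q/\tau)\to\frac32\mathbb E|\mathrm{II}|^2$, and (6) follows from (14). $\square$

**Proof of Theorem 3.** Put $k=2L+2$. We expand $\mathcal V(G)$ by iterating Stein's equation, an idea that goes back to Barbour [16]. We work in the variable $w=\Delta/\delta=O_*(1)$, in which every step is bounded independently of $d$.

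Consider scalar or $\mathbb R^d$-valued polynomials in $w$ whose coefficients depend on $(\theta,Z)$ but not on $\delta$. Call such a polynomial *tame* if its degree is bounded in terms of $L$ and its derivatives at $0$, of all orders including zero, have operator norm $O_*(1)$. Gradients of scalar tame polynomials are tame, and so are inner products of tame polynomials. If $f$ is tame, then $f(w)=O_*(1)$.

*Step 1: the posterior drift.* Given $(\theta,Z)$, the gradient of the log-density of $w$ is $d$ times
$$b(w)=\nabla G(\theta+\delta w)^\top\big(Z/\sqrt d-\Gamma_\delta(w)\big)+\frac\delta d\nabla h(\theta+\delta w).$$
Integrating by parts as in the previous proof, we get, for every tame vector field $u$,
$$\mathbb E\big[b\cdot u+d^{-1}\operatorname{div}u\big]=0. \tag{16}$$
Let $b_i$ be the Taylor coefficients of $b$ in $\delta$. They are tame by (9) and A3. In particular, $b_0=-F(w-w_0)$ with $w_0=AZ/\sqrt d=O_*(1)$. For $1\le l\le k$,
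$$b(w)=\sum_{i<l}\delta^ib_i(w)+O_*(\delta^l). \tag{17}$$
For the term containing $Z$, this is (10) with $\Psi=\nabla G$. For the prior term, convexity bounds $\omega$ on the segment $[\theta,\theta']$ by $\omega(\theta)+\omega(\theta')=O_*(1)$. For the remaining term it follows from A2($k+1$).

*Step 2: the recursion.* Let $\eta\sim\mathcal N(0,F^{-1}/d)$. For a scalar tame $f$, define
$$\Lambda_0f=\mathbb E_\eta f(w_0+\eta),\qquad u_f(w)=F^{-1}\int_0^1\mathbb E_\eta\nabla f\big(w_0+s(w-w_0)+\sqrt{1-s^2}\,\eta\big)\,\mathrm ds .$$
The moments of $|\eta|$ are bounded independently of $d$, so $u_f$ is tame. Differentiate $\mathbb E_\eta f(w_0+s(w-w_0)+\sqrt{1-s^2}\,\eta)$ in $s$, integrate by parts in $\eta$, and integrate over $s\in[0,1]$. The result is
$$f-\Lambda_0f=-b_0\cdot u_f-d^{-1}\operatorname{div}u_f .$$
With (16) and (17), this gives, for $1\le l\le k$,
$$\mathbb Ef(w)=\mathbb E\Lambda_0f+\sum_{1\le i<l}\delta^i\,\mathbb E\big[(b_i\cdot u_f)(w)\big]+O(\delta^l).$$
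Define
$$\Lambda_jf=\sum_{i=1}^j\Lambda_{j-i}(b_i\cdot u_f). \tag{18}$$
We claim that $\mathbb Ef(w)=\sum_{j<l}\delta^j\,\mathbb E\Lambda_jf+O(\delta^l)$ for $0\le l\le k$. For $l=0$ this is the bound $f(w)=O_*(1)$. The inductive step applies the case $l-i$ to the tame polynomial $b_i\cdot u_f$.

*Step 3: the coefficients.* Write $\frac12|\Gamma_\delta(w)|^2=\sum_{i<k}\delta^if_i(w)+O_*(\delta^k)$. Each $f_i$ is tame and homogeneous of degree $i+2$. Since $\mathcal V(G)=\frac12\delta^2\,\mathbb E|\Gamma_\delta(w)|^2$, Step 2 gives
$$\frac{\mathcal V(G)}{\tau d}=\sum_{j<k}c_j\delta^j+O(\delta^k),\qquad c_j=\sum_{i=0}^j\mathbb E\Lambda_{j-i}f_i=O(1).$$
From $f_0=\frac12w^\top Fw$ we get $c_0=\frac12(\mathbb E|PZ|^2/d+1)=1$.

Under $(w,Z)\mapsto(-w,-Z)$, the polynomial $f_i$ has parity $(-1)^i$ and $b_i$ has parity $(-1)^{i+1}$. The map $f\mapsto u_f$ reverses parity, and $\mathbb E\Lambda_0$ vanishes on odd polynomials. Hence $c_j=0$ for odd $j$.

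The $c_j$ do not depend on $\tau$. Integrating (13) now proves (7) with
$$a_j=-\frac{d^{j+1}}{2j}\sum_{i=0}^{2j}\mathbb E\Lambda_{2j-i}f_i. \tag{19}$$
The Gaussian averages over $\eta$ and $Z$ leave a polynomial of the stated form. Letting $\tau\to0$ with $G$ fixed and comparing with (6) identifies $a_1$. $\square$

**Proof of Theorem 4.** In this proof constants may depend on $\Theta$, and hence on $d$. Put $\varepsilon=\sqrt\tau$. Fix $\theta$, and let $\Omega=(\Theta-\theta)/\varepsilon$. For $0\le\sigma\le\varepsilon$, define
$$\mathcal H_\sigma=Z\cdot\Gamma_\sigma-\tfrac12|\Gamma_\sigma|^2,\qquad \psi(\sigma)=\mathbb E_Z\log\int_\Omega e^{\mathcal H_\sigma(v)}\,\mathrm dv .$$
Then $I=\log|\Theta|-d\log\varepsilon-\mathbb E\psi(\varepsilon)$. Replacing $\mathcal H_\varepsilon$ by $\mathcal H_0$ and $\Omega$ by $\mathbb R^d$ in this expression gives $\hat I$. With $\gamma=\mathcal N(AZ,F^{-1})$, it follows that
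$$I-\hat I=-\mathbb E\log\gamma(\Omega)-\mathbb E[\psi(\varepsilon)-\psi(0)]. \tag{20}$$
Write $\Omega$ as the intersection of the half-spaces $\Omega_1,\dots,\Omega_{2d}$, ordered by the distances $r_1\le r_2\le\cdots$ from $0$ to their boundaries. Then $\mathbb E_Z\gamma(\Omega_i^c)\le e^{-cr_i^2}$. Integration over the box gives
$$\mathbb E\,e^{-cr_1^2}=O(\varepsilon),\qquad \mathbb E\,e^{-cr_2^2}=O(\varepsilon^2). \tag{21}$$

*Step 1: linearization.* Let $\langle\cdot\rangle$ denote the average under the density proportional to $e^{\mathcal H_\sigma}$ on $\Omega$, and let a dot denote $\partial_\sigma$. We have $|\Gamma_\sigma|\ge|v|/K$, and $|\partial_\sigma^j\Gamma_\sigma|\le K|v|^{j+1}$ for $j\le2$. The $v$-gradients of $\Gamma_\sigma$ and $\dot\Gamma_\sigma$ are bounded by $K$ and $K(|v|+|v|^2)$. For each $\sigma$, Appendix A gives a variable $\mathcal M=O_*(1)$ with
$$|Z\cdot\Gamma_\sigma|\le\mathcal M(1+|v|)^{3/2},\qquad |Z\cdot\dot\Gamma_\sigma|\le\mathcal M(1+|v|)^{7/2}.$$
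The set $\Omega\cap\{|v|\le1\}$ has volume at least $c$, so $\int_\Omega e^{\mathcal H_\sigma}\ge ce^{-3\mathcal M}$. Moreover, $\mathcal H_\sigma\le-|v|^2/(4K^2)$ when $|v|\ge C(1+\mathcal M)^2$. Hence $\langle|v|^q\rangle\le C_q(1+\mathcal M)^{2q}$ for every $q$.

Gaussian integration by parts in $Z$ gives
$$\dot\psi=-\mathbb E_Z\big[\langle\Gamma_\sigma\rangle\cdot\langle\dot\Gamma_\sigma\rangle\big].$$
We differentiate again, using $\partial_\sigma\langle f\rangle=\langle\dot f\rangle+\langle f\dot{\mathcal H}\rangle-\langle f\rangle\langle\dot{\mathcal H}\rangle$. The moment bounds give $|\ddot\psi|\le C$.

At $\sigma=0$, the average $\langle\cdot\rangle$ is $\gamma$ conditioned on $\Omega$, so
$$\langle f\rangle-\gamma(f)=\gamma(\Omega^c)\langle f\rangle-\gamma(f\mathbf 1_{\Omega^c}).$$
The product $\gamma(\Gamma_0)\cdot\gamma(\dot\Gamma_0)$ is odd in $Z$ and has mean zero. By Hölder's inequality, $|\dot\psi(0)|\le Ce^{-cr_1^2}$. By Taylor's formula and (21), the last term of (20) is $O(\varepsilon^2)$.

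*Step 2: separating the faces.* We have $\gamma(\Omega)\ge ce^{-C|AZ|^2}$. So $\mathbb E_Z\gamma(\Omega)^{-2\alpha}\le C$ for some fixed $\alpha\in(0,\frac12]$. For sets $\Omega\subset E_1\subset E_2$, the bound $\log(1+x)\le x^\alpha/\alpha$ and the Cauchy–Schwarz and Jensen inequalities give
$$0\le\mathbb E_Z\log\frac{\gamma(E_2)}{\gamma(E_1)}\le C\big(\mathbb E_Z\gamma(E_2\setminus E_1)\big)^\alpha .$$
Apply this to the pair $(\Omega,\Omega_1)$ and to the pairs $(\Omega_i,\mathbb R^d)$ for $i\ge2$. We obtain
$$-\mathbb E_Z\log\gamma(\Omega)=\sum_{i=1}^{2d}\beta\big(r_i/s_i(\theta)\big)+O\big(e^{-cr_2^2}\big).$$
Here $s_i=(\nu_i^\top F^{-1}\nu_i)^{1/2}$, where $\nu_i$ is the normal of the corresponding face, and $\beta(r)=-\mathbb E\log\Phi(r+z)$ with $z\sim\mathcal N(0,1)$. By (21), the error term has prior mean $O(\varepsilon^2)$.

Now consider one face. The function $s_i$ is Lipschitz and bounded above and below. Both $\beta$ and its derivative have Gaussian decay on $[0,\infty)$. Replacing $s_i(\theta)$ by its value at the projection of $\theta$ onto the face therefore costs at most $C\varepsilon r_i^2e^{-cr_i^2}$, whose prior mean is $O(\varepsilon^2)$.

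By Fubini's theorem, $\int_0^\infty\beta=-\int_{\mathbb R}\Phi\log\Phi=\kappa$. Integrating in the normal direction shows that the face contributes $\kappa\varepsilon|\Theta|^{-1}\int s_i\,\mathrm dS+O(\varepsilon^2)$. Summing over the faces proves (8). $\square$

### 3.3. Evaluation of the corrections

The corrections need neither an inner sampling loop nor the posterior mode. The boundary term in (8) uses only the diagonal of $H_1^{-1}$ on the faces of the box, so it can be computed with the same solver as $\hat I$. The coefficient $a_1$ uses only $\nabla h$ and the first two derivatives of $G$. Under the assumptions of Theorem 3, the single-loop formula $\hat I+a_1/N$ has error $O(d^3/N^2)$.

## 4. Examples

### 4.1. The uniform prior on a cube

For the unit cube, $D_p$ is $d$ times its one-dimensional value. By Theorem 4 with $d=1$ and $G(\theta)=\theta$, that value is $2\kappa\sqrt\tau+O(\tau)$. Theorem 1 then shows that every model satisfying A1 and A2(3) has
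$$c\,d/\sqrt N\le I-\hat I\le C\,d/\sqrt N\qquad\text{for }N\ge Cd^2 .$$
The leading term in (8) depends on the design, so it does not in general cancel when two designs are compared.

### 4.2. Dependence on the dimension

Let $G(\theta)=\theta$ and $p=\mathcal N(0,\mathrm{Id}/d)$. Then A3 holds uniformly in $d$ with $\omega=1+|\theta|$, and $I-\hat I=\frac d2\log(1+d/N)$. So the remainder in (7) has the optimal order in both $d$ and $N$, for every $L$. The series diverges when $N<d$.

The term $d^2/N$ in (4) can also come from curvature alone. Let $p=\mathcal N(0,\mathrm{Id})$ and
$$G(\theta)=\Big(\theta,\ 2^{-d/2}\big(\cos(\zeta\cdot\theta),\sin(\zeta\cdot\theta)\big)_{\zeta\in\{\pm1\}^d}\Big).$$
By Khintchine's inequality, A1 and A2(5) hold with an absolute constant $K$. Here $F=2\,\mathrm{Id}$, every $\partial_{ij}G$ is a unit normal vector, and the vectors $\partial_{ii}G$ coincide. Hence $|\mathrm{II}|^2=d^2/4$ and $J_G=d/2+d^2/4$. Theorem 3 gives
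$$I-\hat I=\frac{4d-d^2}{16N}+O\Big(\frac{d^3}{N^2}\Big).$$
Since $D_p\ge0$, the term $d^2/N$ in the lower bound of (4) cannot be replaced by one of smaller order.

### 4.3. The formula evaluated at the posterior mode

In this example primes denote derivatives. For $d=1$, Theorem 3 of [1] approximates $I$ by
$$\tilde I=\mathbb E\Big[\frac12\log\frac{H}{2\pi e}-h(\hat\theta)-\frac{h''(\hat\theta)}{2H}\Big],$$
where $\hat\theta$ is the posterior mode and $H$ is the second derivative of the negative log-posterior there.

Take a standard normal prior and $N$ repeated scalar measurements of $G$, where $G'=u^{-1/2}$. Let $u-1$ be smooth, nonnegative, not identically zero, and supported in $(-1,1)$. Put $x=G^{-1}(Y)$. Comparing the log-posterior at $\hat\theta$ and at $x$ gives $|\hat\theta|\le|x|$. The equation for the mode then gives
$$\hat\theta=x+\tau(uh')(x)+O_*(\tau^2),\qquad \tau H=\big(G'^2+\tau(G''h'/G'-h'')\big)(\hat\theta).$$
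In particular, $\tau H$ is bounded below for small $\tau$.

Let $\varrho$ be the density of $G(\theta)$. By Taylor's formula, the integrand of $\tilde I$ equals
$$-\tfrac12\log(2\pi e\tau)-\log\varrho(Y)-\tau\big(\tfrac34u'h'+u(h''+h'^2)\big)(x)+O_*(\tau^2).$$
The Fisher information of $\varrho$ is $J_G$. Taking expectations and integrating by parts, we get
$$\tilde I=\hat I+\frac\tau2J_G-\frac\tau4\int up''+O(\tau^2).$$
Here $\mathrm{II}=0$, so (6) gives
$$\lim_{N\to\infty}N(I-\tilde I)=\frac14\int(u-1)\,p''<0,$$
because $p''<0$ on $(-1,1)$. The error of $\tilde I$ thus has exact order $N^{-1}$. The argument for $N^{-2}$ in [1] treats the third and fourth derivatives of the log-posterior as bounded, whereas they are of order $N$.

## 5. Conclusion

For stably invertible models with Gaussian noise, the error of the Laplace formula is governed by the smoothing entropy $D_p(1/N)$ of the prior, up to a term of order $d^2/N$. This characterizes the priors for which the rate $N^{-1}$ holds. Single-loop corrections restore that rate for uniform priors, and they reach every higher order for smooth priors with the optimal dependence on $d$.

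The results have some limits. The necessity of finite Fisher information is proved for $C^3$ models, although sufficiency needs only $C^2$. The constant in Theorem 4 depends on the dimension. Assumption A1 must be checked for each forward model, and we have not verified it for the elastodynamic model of [1].

## Appendix A.

Let $\Omega\subset\mathbb R^d$ contain $0$. For $w\in\Omega$, let $\Psi(w)$ be an $l$-linear map from $(\mathbb R^d)^l$ to $\mathbb R^n$, where $l\ge0$. Suppose that $\|\Psi(0)\|\le1$, and that for some $j\ge0$ and every $\rho\ge1$ the map $\Psi$ is $\rho^j$-Lipschitz on $\Omega\cap\{|w|\le\rho\}$. We prove that
$$\mathcal M:=\sup_{w\in\Omega}\frac{\|Z\cdot\Psi(w)\|}{\sqrt d\,(1+|w|)^{j+3/2}}=O_*(1), \tag{22}$$
with constants that depend only on $j$, $l$ and the order of the moment.

Fix $\rho\ge1$, and consider $a(w,u_1,\dots,u_l)=\Psi(\rho w)[u_1,\dots,u_l]$, where every argument lies in the unit ball and $\rho w\in\Omega$. This map is defined on a bounded subset of $\mathbb R^{(l+1)d}$. Its supremum and its Lipschitz constant are at most $C\rho^{j+1}$.

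The Sudakov–Fernique inequality [19] states that a centered Gaussian process with smaller increment variances has a smaller expected supremum. Comparison with a linear process on $\mathbb R^{(l+1)d}$ gives
$$0\le\mathbb E\sup(\pm Z\cdot a)\le C\rho^{j+1}\sqrt d .$$
Each supremum is a $C\rho^{j+1}$-Lipschitz function of $Z$. Gaussian concentration [19] therefore gives
$$\sup_{w\in\Omega,\ |w|\le\rho}\|Z\cdot\Psi(w)\|=O_*\big(\rho^{j+1}\sqrt d\big).$$
Summing over the shells with $\rho=1,2,4,\dots$ bounds $\|\mathcal M\|_{L^q}$ by $C_q\sum_\rho\rho^{-1/2}$. This proves (22).

## Appendix B.

Here we derive (9) and (10). We apply (22) conditionally on $\theta$, with $\Omega=(\Theta-\theta)/\delta$. The second statement of (9) is (22) for a constant map, since $\sqrt\tau\sqrt d=\delta$.

Let $\tilde\theta\in\Theta$ be a measurable function of $Y$ that minimizes $|Y-G(\cdot)|^2$ up to $\delta^2$. It can be chosen from a countable dense subset of $\Theta$. Write $\tilde\theta=\theta+\delta w$. Comparing the residuals at $\tilde\theta$ and $\theta$, and using A1 and (22) for $\Gamma_\delta/K$, we get
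$$K^{-2}|w|^2\le|\Gamma_\delta(w)|^2\le\frac{2}{\sqrt d}\,Z\cdot\Gamma_\delta(w)+1\le2K\mathcal M(1+|w|)^{3/2}+1 .$$
Hence $|w|\le C(1+\mathcal M)^2$, and $\tilde\theta-\theta=O_*(\delta)$. The pair $(\theta',Y)$ has the same law as $(\theta,Y)$, so also $\tilde\theta-\theta'=O_*(\delta)$. Thus $\Delta=O_*(\delta)$, which completes (9).

For (10), let $T$ be the Taylor polynomial of $\Psi$ of degree $j-1$ about $\theta$. The map $w\mapsto\delta^{-j}(\Psi-T)(\theta+\delta w)$ vanishes at $0$. Its derivative is bounded by $C|w|^{j-1}$ on the convex set $\Omega$. By (22), the left side of (10) has norm at most
$$C\delta^{j+1}\mathcal M\,(1+|\Delta|/\delta)^{j+1/2},$$
which is $O_*(\delta^{j+1})$ by (9).
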